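\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\ev}{ev}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\title{The Exact Sample Complexity of Polynomial Group Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many input--output pairs are needed to identify a polynomial group convolutional neural network. For every finite group $G$, every activation degree $r\geq2$ and every depth $L\leq|G|$, the answer for a general network is exactly $L$, although the neuromanifold has dimension $L(|G|-1)+1$. We then show that independence of the group persists in three wider settings: for every polynomial network with invertible filters, for analytic activations and several channels, and for networks of arbitrary widths on compact groups.
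\end{abstract}

\tableofcontents

\section{Introduction}

Geometric deep learning builds the symmetries of a task into the architecture that is trained on it. The standard example is the group convolutional neural network (GCNN) \cite{CW}, whose linear layers are convolutions over a group $G$. The main argument for this design is that an equivariant model should need less data than an unconstrained one.

Neuroalgebraic geometry \cite{Mar} approaches such claims through the \emph{neuromanifold}, the set of functions that an architecture realizes. Hendi, Persson and Larfors \cite{HPL} did so for polynomial group convolutional neural networks (PGCNNs), which have one channel and activation $t^r$. They proved that at depth $L$ the neuromanifold has dimension $L(|G|-1)+1$, and that a general network is identifiable from its function. The dimension serves there as a proxy for sample complexity.

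In this paper we compute the number of samples itself, in the noiseless setting. Given the pairs $(x_i,\Phi_\theta(x_i))$ for $m$ random inputs, we ask whether every network that fits them computes the function $\Phi_\theta$. General results guarantee this once $m$ exceeds the dimension, a bound which grows linearly with $|G|$. We show that the true number does not grow with $|G|$ at all.

\paragraph{Our contribution.}
\begin{enumerate}
\item A general PGCNN of depth $L\leq|G|$ is determined by $m$ general samples if and only if $m\geq L$; see Theorem \ref{thm:exact}. Uniqueness is global, and no condition is placed on the competing network.

\item \emph{Every} network with a nonlinear polynomial activation, $c$ channels and invertible layers is determined by $73Lc+1$ general samples; see Theorem \ref{thm:every}. For singular layers the bound grows linearly with their corank, and this growth cannot be avoided.

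\item For analytic activations such as $\tanh$, GELU and SiLU, and for all nonlinear polynomials vanishing at $0$, we compute the dimension of the neuromanifold with $c$ channels. Here $Lc+1$ samples suffice, and $Lc$ are necessary when $|G|\geq L$; see Theorem \ref{thm:analytic}.

\item On a compact group, with arbitrary widths, biases and any non-polynomial analytic activation, almost every network with $k$ filters is determined by $4k+1$ samples, however many parameters each filter has; see Theorem \ref{thm:compact}.
\end{enumerate}

These statements do not follow from counting equations. One sample gives $|G|$ scalar equations, but they are the values of one function along a single $G$-orbit, and they need not be independent. In Example \ref{ex:pool} they all coincide. Moreover, independence would only make the set of solutions finite. Excluding the remaining solutions without a further sample requires a second-order argument.

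\paragraph{Related works.}
We review work on identifiability, first from the whole function and then from finitely many samples.

Shahverdi et al.\ \cite{SMK} described the fibers of polynomial convolutional networks, and Hendi et al.\ \cite{HPL} treated PGCNNs. For fully connected polynomial networks, see Usevich et al.\ \cite{UBDC} and Kohn et al.\ \cite{KMMM}.

Turning to samples, Sontag \cite{Son} showed that $2P+1$ general experiments separate all members of an analytic family with $P$ parameters. Grohs and Tr\"odler \cite{GT} recently proved stability and local reconstruction for deep $\tanh$ networks with this number of samples. The result closest to ours is due to Gesmundo et al.\ \cite{GGU}: each point of a variety of dimension $N$ is identified by $N+1$ general measurements from an irreducible nondegenerate family. For a PGCNN this gives $L(|G|-1)+2$ samples. All these bounds extract one equation from each sample. As in \cite{GGU}, and unlike in \cite{Son,GT}, our exceptional set of samples depends on the network.

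For a single linear layer, recovery of a circulant matrix from one product is classical; see \cite{HT}. Statistical gains from symmetry are known for linear and one-hidden-layer convolutional networks \cite{Du} and for kernel methods \cite{MMM,TJ}. Dirksen et al.\ \cite{DFG} study the complementary problem of fitting data with invariant networks.

Our second-order argument is modeled on weak defectivity and the Hessian criterion for tensors \cite{CC,COV}. The semicontinuity argument in Lemma \ref{lem:two} follows \cite[Appendix C]{HPL}. Convolutional networks are also specialized to filters supported at one point in \cite{BH}, in the study of conservation laws.

\paragraph{Notation.}
Except where compact groups are mentioned, $G$ is a finite group of order $n$ with identity $e$. We write $\one_p$ for the indicator of a point, $\one$ for the constant function, $x\odot y$ for the entrywise product and $x^r$ for the entrywise power. The symbol $x^{-1}$ denotes the inverse under convolution. \emph{General} means outside a proper complex subvariety. Since the real points of such a subvariety form a null set, a general property holds for almost all real points.

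\section{Preliminaries on equivariant matrices and samples}

In this section we bound the dimension of some sets of equivariant matrices, and we relate sample complexity to the rank of a Jacobian.

\subsection{Equivariant matrices}

\begin{definition}
Let $\Omega$ be a finite $G$-set with $c$ orbits. A \emph{signal} is a row vector indexed by $\Omega$. We denote by $A$ the algebra of real $\Omega\times\Omega$ matrices with $M(go,gp)=M(o,p)$ for all $g\in G$, and by $A_\C$ its complexification.
\end{definition}

\begin{example}
If $\Omega=G$, then $M(p,g)=\theta(p^{-1}g)$ for a filter $\theta\in\R[G]$, and $xM$ is the convolution $x*\theta$. If $\Omega=G\times\{1,\dots,c\}$, then $A$ consists of the convolutional layers with $c$ input and $c$ output channels, and $\dim A=c^2n$. If $G$ is trivial, these layers are fully connected.
\end{example}

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
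\item The matrices in $A_\C$ of rank at most $k$ form a variety of dimension at most $2ck$.
\item For each $M\in A_\C$ there is an invertible $\tilde M\in A_\C$ with $\rank(I-M\tilde M^{-1})\leq\corank M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Decompose $\C^\Omega=\bigoplus_\pi V_\pi^{m_\pi}$ into irreducible representations. As $\C^\Omega$ is a quotient of $\C[G]^c$, we have $m_\pi\leq c\dim V_\pi$. By Schur's lemma, $M$ is a tuple of $m_\pi\times m_\pi$ blocks. If these have ranks $k_\pi$, then $\rank M=\sum k_\pi\dim V_\pi$. The tuples with given ranks form a set of dimension at most $\sum2m_\pi k_\pi\leq2c\rank M$, which proves the first claim. For the second, make each block invertible by adding a matrix of rank $m_\pi-k_\pi$.
\end{proof}

\begin{definition}
The \emph{cut rank} of $M$ is the largest rank of a submatrix $M[S,\Omega\setminus S]$ with $S\subset\Omega$.
\end{definition}

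\begin{lemma}\label{lem:cut}
The matrices in $A_\C$ of cut rank at most $k$ form a variety of dimension at most $c(18k+1)$.
\end{lemma}
\begin{proof}
The first step is a known argument; see for example \cite{Kar}. Take a largest invertible submatrix $M[S,S']$ with $S\cap S'=\emptyset$. Its size is at most $k$. The matrix
\[
M-M[\Omega,S']\,M[S,S']^{-1}M[S,\Omega]
\]
vanishes on the rows in $S$ and the columns in $S'$. By maximality it also vanishes at $(o,p)$ whenever $o\neq p$ both lie outside $S\cup S'$. It is therefore supported on the diagonal, the rows in $S'$ and the columns in $S$. Hence $\rank(M-D)\leq3k$ for a diagonal matrix $D$.

Conjugation by $g\in G$ fixes $M$. So $D$ and its conjugate differ in rank at most $6k$, that is, $D(p)\neq D(gp)$ for at most $6k$ points $p$. Averaging over $g$ gives
\[
\sum_{\text{orbits }O}\frac1{|O|}\,\#\{(o,p)\in O^2: D(o)\neq D(p)\}\leq6k .
\]
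Thus $D$ can be made constant on each orbit by changing at most $6k$ entries. So $M$ is the sum of a diagonal element of $A_\C$ and an element of rank at most $9k$. Now apply Lemma \ref{lem:blocks}.
\end{proof}

\subsection{Samples of analytic families}

Let $X,Y$ be separable real Banach spaces and let $(\theta,x)\mapsto\Phi_\theta(x)$ be a real analytic map $\R^P\times X\to Y$. ``Almost every'' refers to Lebesgue measure on $\R^P$ and to independent inputs from a Gaussian measure with full support on $X$. In finite dimensions these have the same null sets as Lebesgue measure.

The zero set of a nonzero analytic function on $X$ is null. Indeed, around each point there is a ball on which some derivative $\partial_h^j$ of the function has no zero, with $h$ in the dense Cameron--Martin space. In this ball every line parallel to $h$ contains at most $j$ zeros, and the conditional measures on these lines have no atoms.

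\begin{definition}
The inputs $x=(x_1,\dots,x_m)$ \emph{determine} $\Phi_\theta$ if every $\psi\in\R^P$ with $\Phi_\psi(x_i)=\Phi_\theta(x_i)$ for all $i$ satisfies $\Phi_\psi=\Phi_\theta$. The \emph{sample map} is $E_x(\theta)=(\Phi_\theta(x_i))_{i\leq m}$. Let $\rho_m$ be the largest rank of its Jacobian over all $(\theta,x)$. The \emph{dimension} of the neuromanifold is $N=\max_m\rho_m$.
\end{definition}

For polynomial families, $N$ is the usual dimension.

\begin{lemma}\label{lem:samples}
\begin{enumerate}
\item If $\rho_m<N$, then $\rho_{m+1}>\rho_m$.
\item If $\rho_m<N$, then for almost every $(\theta,x_1,\dots,x_m)$ the inputs do not determine $\Phi_\theta$.
\item If $\rho_m=N$, then for almost every $(\theta,x_1,\dots,x_{m+1})$ the inputs determine $\Phi_\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K(\theta)=\{\delta:\partial_\delta\Phi_\theta\equiv0\}$. This space is cut out by finitely many inputs, so its codimension is at most $N$. Minors are analytic, so almost everywhere the codimension equals $N$ and $E_x$ has rank $\rho_m$.

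Suppose $\rho_m<N$. At such a point the kernel of the Jacobian is larger than $K(\theta)$, and a suitable further input reduces it. Moreover, the fiber of $E_x$ through $\theta$ is locally a manifold tangent to this kernel, so $\Phi_\psi$ is not constant on it. This proves (1) and (2).

For (3), fix $x$ such that $E_x$ has rank $N$ outside a closed null set $\Theta_0$. Near any $\theta\notin\Theta_0$, choose a continuous linear map $\pi:Y^m\to\R^N$ such that $\pi E_x$ is a submersion. By Sard's theorem $\pi E_x(\Theta_0)$ is null. Hence, for almost every $\theta$, the whole fiber $E_x^{-1}(E_x(\theta))$ avoids $\Theta_0$. This fiber is then a manifold with tangent spaces $K(\psi)$, so $\Phi_\psi$ is constant on each of its countably many components. Almost every $x_{m+1}$ separates $\Phi_\theta$ from the other functions in this countable list. The exceptional set is the projection of a locally closed set along $\R^P$, hence Borel, and Fubini's theorem applies.
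\end{proof}

\begin{lemma}\label{lem:dilate}
Let $f\in\R[[t]]$ not be a polynomial and let $0\neq h\in t\R[[t]]$. Then the series $f(wh)$, $w>0$, are linearly independent. In particular, a finite-dimensional space contains only finitely many of them.
\end{lemma}
\begin{proof}
Substitution of $h$ is injective, so we may take $h=t$. A relation then gives $\sum_j\alpha_jw_j^d=0$ for infinitely many $d$. The largest $w_j$ dominates, so its coefficient is zero.
\end{proof}

\section{Group convolutional neural networks}

We now define the two architectures that we study. In both, $\sigma:\R\to\R$ acts entrywise.

\subsection{Networks over finite groups}

\begin{definition}[GCNN and PGCNN]
The GCNN on $\Omega$ with layers $\theta=(\theta_1,\dots,\theta_L)\in A^L$ is the map $\Phi_\theta(x)=u_L$, where
\[
u_1=x\theta_1,\qquad u_l=\sigma(u_{l-1})\theta_l .
\]
Its \emph{corank} is $\nu(\theta)=\sum_l\corank\theta_l$. It is a PGCNN if $\Omega=G$ and $\sigma(t)=t^r$ with $r\geq2$.
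\end{definition}

\begin{remark}\label{rem:sym}
A PGCNN is unchanged when $(\theta_l,\theta_{l+1})$ is replaced by
\[
(\lambda\,\theta_l*\one_g,\ \lambda^{-r}\one_{g^{-1}}*\theta_{l+1}),\qquad \lambda\neq0,\ g\in G.
\]
Conversely, by \cite[Theorem 4.9]{HPL}, if $\theta$ is general and $\Phi_\psi=\Phi_\theta$, then each $\psi_l$ is a scalar multiple of $\one_{g_{l-1}^{-1}}*\theta_l*\one_{g_l}$, for some $g_l\in G$ with $g_0=g_L=e$.
\end{remark}

\subsection{Networks over compact groups}

\begin{definition}\label{def:compact}
Let $G$ be a compact metrizable group, possibly finite. Fix channel numbers $c_0,\dots,c_L\geq1$; each channel carries a continuous function on $G$. Every channel of layer $l-1$ is joined to every channel of layer $l$ by a filter
\[
y\mapsto w_jy+y*f_j,\qquad w_j\in\R,\ f_j\in F_j,
\]
where $F_j\subset C(G,\R)$ is a fixed finite-dimensional space. Each channel adds its incoming signals and a scalar bias and then, if $l<L$, applies $\sigma$. There are $k=\sum_lc_{l-1}c_l$ filters. The parameters are the $w_j$, the $f_j$ and the biases.
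\end{definition}

For finite $G$ this covers unrestricted filters and filters supported in a window containing $e$. For a torus, with $F_j$ a space of trigonometric polynomials, it gives stacks of the Fourier layers of \cite{Li}.

\section{Main results on sample complexity}

We first give the exact answer for PGCNNs. We then remove in turn the generality of the filters, the restriction to polynomials, and the restrictions on the widths and the group.

\subsection{General PGCNNs}

\begin{theorem}\label{thm:exact}
Consider PGCNNs of degree $r\geq2$ and depth $L$ over a finite group with $|G|\geq L$. For almost every $(\theta,x_1,\dots,x_m)$, the inputs determine $\Phi_\theta$ if and only if $m\geq L$.
\end{theorem}
\begin{proof}
For $m<L$, Proposition \ref{prop:rank} gives $N\geq L(n-1)+1>(L-1)n\geq\rho_m$, so Lemma \ref{lem:samples}(2) applies. The case $m\geq L$ follows from Proposition \ref{prop:unique}.
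\end{proof}

By Remark \ref{rem:sym}, $L$ samples therefore determine the filters themselves up to rescaling and translation. The theorem rests on the next two propositions.

\begin{proposition}\label{prop:rank}
Let $\theta\in\C[G]^L$ be any tuple of invertible filters. For general $x_1,\dots,x_L$, the Jacobian of the PGCNN sample map at $\theta$ has rank $L(n-1)+1$. Its kernel is spanned by the $L-1$ infinitesimal rescalings.
\end{proposition}
\begin{proof}
The rescalings are independent and lie in the kernel. It thus suffices to find complex inputs for which the kernel has dimension at most $L-1$. For $L=1$ take $x_1=\one_e$. For $L>1$ write $u=u_{L-1}$, so that
\[
\partial_\delta\Phi=u^r*\delta_L+r\,(u^{r-1}\odot\partial_\delta u)*\theta_L .
\]
The map $x\mapsto u(x)$ is surjective over $\C$, so we can choose $x_L$ with $u(x_L)=\one_e$. At this input the right side is $\delta_L+r\,\partial_\delta u(e)\,\theta_L$. Hence $\delta_L=0$ on a subspace of codimension at most one in the kernel.

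Take $x_1,\dots,x_{L-1}$ general, so that no entry of $u(x_i)$ vanishes. On that subspace we get $\partial_\delta u(x_i)=0$ for all $i<L$. By induction it has dimension at most $L-2$.
\end{proof}

In particular, the parametrization can lose rank only where some layer is singular. This proves one direction of the connection suggested in \cite[\S5]{HPL}.

\begin{proposition}\label{prop:unique}
Let $n\geq L$. For general complex $(\theta,x_1,\dots,x_L)$, every $\psi\in\C[G]^L$ with $\Phi_\psi(x_i)=\Phi_\theta(x_i)$ for all $i$ satisfies $\Phi_\psi=\Phi_\theta$.
\end{proposition}
\begin{proof}
A second solution would move with the inputs. Differentiating it twice gives a closed condition on the second derivatives of the network. We show that this condition fails at the identity filters when one input approaches $\one_e$. See Appendix \ref{app:unique} for the complete proof.
\end{proof}

\subsection{Arbitrary polynomial networks}

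Trained filters need not be general: they may be sparse or symmetric. The next theorem covers every parameter.

\begin{theorem}\label{thm:every}
Let $\sigma$ be a polynomial of degree at least $2$, and let $\Omega$ have $c$ orbits. For every $\theta\in A^L$ and every
\[
m>Lc\,(73+54\,\nu(\theta)),
\]
almost every tuple of $m$ inputs determines $\Phi_\theta$.
\end{theorem}
\begin{proof}
We work over $\C$. Let $O\subset\C^\Omega$ be the dense open set where the derivative of $x\mapsto\Phi_\theta(x)$ has maximal rank. Put
\[
V_\psi=\{x\in O:\Phi_\psi(x)=\Phi_\theta(x)\},\qquad Y_\kappa=\{\psi\in A_\C^L:\dim V_\psi=|\Omega|-\kappa\}.
\]
A tuple in $O^m$ that does not determine $\Phi_\theta$ lies in $V_\psi^m$ for some $\psi\in Y_\kappa$ with $1\leq\kappa\leq|\Omega|$. For each $\kappa$ these tuples form a constructible set of dimension at most $\dim Y_\kappa+m(|\Omega|-\kappa)$. By Proposition \ref{prop:agree} this is less than $m|\Omega|$.
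\end{proof}

\begin{proposition}\label{prop:agree}
For $1\leq\kappa\leq|\Omega|$ we have $\dim Y_\kappa\leq Lc\,(72\kappa+54\nu(\theta)+1)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:agree}.
\end{proof}

The dependence on the corank cannot be made sublinear.

\begin{example}\label{ex:pool}
Take a PGCNN with $r\geq3$, $L=2$ and $\theta_2=\one$, so that the last layer is sum pooling. For invertible $\theta_1$ the corank is $n-1$. Every output entry equals $\sum_g(x*\theta_1)(g)^r$, so this subfamily has $\rho_m\leq m$. At $\theta_1=\one_e$ its partial derivatives are $r\sum_gx(g)^{r-1}x(gh^{-1})$ for $h\in G$. They have no monomial in common, so the subfamily has dimension $n$. By Lemma \ref{lem:samples}(2), almost every such network needs at least $n=\nu(\theta)+1$ samples.
\end{example}

\subsection{Analytic activations}

\begin{theorem}\label{thm:analytic}
Let $\sigma$ be real analytic and nonlinear with $\sigma(0)=0$, and let $\Omega$ have $c$ orbits.
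\begin{enumerate}
\item If $\sigma/\sigma'$ is not a polynomial, then $N=L\dim A$. If $\sigma$ is a monomial, then $N=L\dim A-(L-1)c$. In both cases $Lc+1$ inputs determine $\Phi_\theta$, for almost all parameters and inputs.
\item For the remaining $\sigma$, the same conclusion on samples holds with $2Lc$ inputs.
\item If $\Omega=G\times\{1,\dots,c\}$ and $|G|\geq L$, then fewer than $Lc$ inputs almost never determine $\Phi_\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We always have $N\leq L\dim A$. For a monomial of degree $r$, the substitutions $(\theta_l,\theta_{l+1})\mapsto(\theta_lD,D^{-r}\theta_{l+1})$, with $D\in A$ diagonal and invertible, give $N\leq L\dim A-(L-1)c$. In both cases of (1), Proposition \ref{prop:analytic} therefore gives $\rho_{Lc}=N$ with the stated value. In general, it gives $\rho_{(2L-1)c}=N$ by Lemma \ref{lem:samples}(1). Parts (1) and (2) now follow from Lemma \ref{lem:samples}(3).

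In (3), for $m<Lc$ we have $\rho_m\leq(Lc-1)cn<Lc^2n-(L-1)c\leq N$, and Lemma \ref{lem:samples}(2) applies.
\end{proof}

\begin{proposition}\label{prop:analytic}
For $\sigma$ as in Theorem \ref{thm:analytic}, we have $\rho_{Lc}\geq L\dim A-(L-1)c$. If $\sigma/\sigma'$ is not a polynomial, then $\rho_{Lc}=L\dim A$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:analytic}.
\end{proof}

\begin{remark}
Part (1) covers $\tanh$, for which $\sigma/\sigma'=\sinh\cosh$. It covers $\sin$, GELU and SiLU, for which $\sigma/\sigma'$ has a pole. It also covers every nonlinear polynomial with $\sigma(0)=0$: if $\sigma/\sigma'$ is then a polynomial, it equals $t/\deg\sigma$, and $\sigma$ is a monomial.

The theorem also measures the gain from equivariance. With the trivial group and $c=n$, it gives $N=n(L(n-1)+1)$ for the fully connected monomial network on the same signals. That network therefore needs between $L(n-1)+1$ and $Ln+1$ samples, where the PGCNN needs $L$.
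\end{remark}

\subsection{Arbitrary widths and compact groups}

\begin{theorem}\label{thm:compact}
Consider an architecture as in Definition \ref{def:compact}, with $k$ filters and a real analytic activation that is not a polynomial. For almost all parameters and inputs, $4k+1$ inputs determine $\Phi_\theta$.
\end{theorem}
\begin{proof}
The network is an analytic map of the parameters and the input, because $\sigma$ extends holomorphically near every compact interval. There are at most $k$ biases, so the number of parameters satisfies $P\leq\sum_j\dim F_j+2k$. Proposition \ref{prop:compact} gives $\rho_k\geq P-3k$. Hence $\rho_{4k}=N$ by Lemma \ref{lem:samples}(1), and Lemma \ref{lem:samples}(3) applies.
\end{proof}

\begin{proposition}\label{prop:compact}
In the setting of Theorem \ref{thm:compact}, we have $\rho_k\geq\sum_j(\dim F_j-1)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:compact}.
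\end{proof}

For a finite group with unrestricted filters and $c_L=1$, the proposition gives $N\geq k(n-1)$. At least $k(1-1/n)$ samples are then necessary, so the order of the bound is optimal.

\section{Conclusion and Outlook}

We showed that a general PGCNN of depth $L\leq|G|$ is identified by exactly $L$ samples. In the wider classes considered here, the number of samples for a general network is bounded in terms of the number of filters, and does not depend on how many parameters a filter has.

Several questions remain. We did not optimize the constant in Theorem \ref{thm:every}, and Proposition \ref{prop:rank} suggests that $L+1$ samples may suffice for every PGCNN with invertible filters. Theorem \ref{thm:analytic}(1) leaves a gap of one sample, and Theorem \ref{thm:compact} is not exact. Finally, our results concern uniqueness from exact data. They provide neither an efficient algorithm nor noise bounds that are uniform in $G$.

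\appendix

\section{Proof of Proposition \ref{prop:unique}}\label{app:unique}

We work over $\C$. The case $L=1$ holds because a general input is invertible in $\C[G]$. We treat $L=2$ directly, and then prove two lemmata for $L\geq3$.

\begin{lemma}\label{lem:two}
Proposition \ref{prop:unique} holds for $L=2$.
\end{lemma}
\begin{proof}
Put $a=x_2*x_1^{-1}$, $v_0=x_1*\theta_1$ and $v=x_1*\psi_1$. The pair $(a,v_0)$ is general. The first output $v^r*\psi_2=v_0^r*\theta_2$ is invertible, so $v\neq0$ and $\psi_2$ is invertible. Eliminating $\psi_2$ from the second output gives
\begin{equation}\label{eq:two}
(a*v)^r=(a*v_0)^r*(v_0^r)^{-1}*v^r .
\end{equation}
This defines a subscheme of $\mathbb P(\C[G])$. It contains the $n$ points $v_0*\one_g$, which are distinct because $v_0^r$ is invertible. It suffices to show that there are no others, since $\psi$ then arises from $\theta$ as in Remark \ref{rem:sym}.

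Write $a=\one_e+\varepsilon b$ and $H(v)=((a*v)^r-v^r)/(r\varepsilon)$, which is a polynomial in $\varepsilon$. Then \eqref{eq:two} becomes
\[
H(v)=Q*v^r,\qquad Q=H(v_0)*(v_0^r)^{-1}.
\]
This is a proper family over the irreducible variety of all $(\varepsilon,b,v_0)$ with $v_0^r$ invertible. By upper semicontinuity of fiber dimension and length, we only need one fiber consisting of $n$ reduced points.

Take $\varepsilon=0$, $b=\one$ and $v_0=\one_e+\tau(\one-\one_e)$ with $\tau$ small. With $s(v)=\sum_gv(g)$, the equations are
\[
s(v)\,v^{r-1}=Q*v^r,\qquad Q=s(v_0)\bigl(\one_e+\tau^{r-1}(\one-\one_e)\bigr)+O(\tau^r).
\]
At $\tau=0$, every nonzero entry of a solution equals $s(v)$, so there is exactly one such entry. By compactness, for small $\tau$ every solution is a right translate of a solution close to $\one_e$. Normalize the latter by $v(e)=1$, and let $\eta$ be its restriction to $G\setminus\{e\}$.

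The equation at $g\neq e$ reads $s(v)\eta(g)^{r-1}=Q(g)+O(\|\eta\|^r)$. Hence $\eta=\tau\zeta$ with $\zeta$ bounded. After division by $\tau^{r-1}$, these $n-1$ equations are holomorphic in $(\tau,\zeta)$, and at $\tau=0$ they become $\zeta(g)^{r-1}=1$. The equation at $e$ reads $s(v)=s(v_0)+O(\tau^r)$, so $\sum_g\zeta(g)\to n-1$. A sum of $n-1$ roots of unity equals $n-1$ only if each is $1$. Thus $\zeta\to(1,\dots,1)$.

By the implicit function theorem, the $n-1$ equations have a unique solution near this point, and it is simple. This solution is $v_0$. So for small $\tau\neq0$ the fiber consists of $n$ reduced points.
\end{proof}

\paragraph{Notation.}
From now on $n\geq L\geq3$. Let
\[
\Theta=\{\theta:\theta_l(e)=1\text{ for }l<L\},\qquad T=\{\delta:\delta_l(e)=0\text{ for }l<L\}.
\]
By the symmetries in Remark \ref{rem:sym}, every PGCNN has a parameter in $\Theta$, and a general parameter rescales to a general point of $\Theta$. We may therefore take $\theta,\psi\in\Theta$. The tangent space $T$ is complementary to the infinitesimal rescalings.

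Given $\psi$ and inputs $x_1,\dots,x_L$, define $\ev_i:T\to\C[G]$ by $\ev_i(\delta)=\partial_\delta\Phi_\psi(x_i)$. Let $B(\delta,\xi)$ be the derivative of $\ev_L(\delta)$ with respect to $x_L$ in the direction $\xi$. Finally, put $K_i=\bigcap_{j\neq i}\ker\ev_j$.

\begin{lemma}\label{lem:second}
Suppose that Proposition \ref{prop:unique} fails. Then there is $\kappa\geq1$ with the following property. For every $(\psi,x)\in\Theta\times\C[G]^L$ there are subspaces $U_1,U_2,U_L\subset T$ and $R\subset\C[G]$ of dimension $\kappa$, and a subspace $\Xi\subset\C[G]$ of codimension $\kappa$, such that
\begin{equation}\label{eq:second}
U_i\subset K_i,\qquad \ev_L(U_L)\subset R,\qquad B(U_1,\Xi)\subset R,\qquad B(U_2,\Xi)\subset R .
\end{equation}
\end{lemma}
\begin{proof}
By Proposition \ref{prop:rank}, the map $E(\theta,x)=(x,E_x(\theta))$ is an immersion outside a proper subvariety of $\Theta\times\C[G]^L$. The image of this subvariety has smaller dimension than the image of $E$. Hence $E$ is an immersion at every point of a general fiber.

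By assumption, the variety of triples $(\theta,\psi,x)$ with $E(\psi,x)=E(\theta,x)$ and $\Phi_\psi\neq\Phi_\theta$ dominates the space of pairs $(\theta,x)$. Generic smoothness gives a holomorphic section $\psi=\psi(\theta,x)$ on a small ball, with $E$ an immersion at both $(\theta,x)$ and $(\psi,x)$. Since $E(\psi,x)=E(\theta,x)$, the map $(\theta,x)\mapsto(\psi,x)$ is an immersion, hence open.

Let $U_i$ be the image of $\partial\psi/\partial x_i$. After shrinking the ball, its dimension $\kappa_i$ is constant. If $\kappa_i=0$, then $\Phi_\psi$ and $\Phi_\theta$ agree on an open set of inputs, which is impossible. Relabel the inputs so that $\kappa=\kappa_L\geq1$ is the smallest $\kappa_i$.

Differentiating $\Phi_\psi(x_j)=\Phi_\theta(x_j)$ with respect to $x_i$, for $i\neq j$, gives $U_i\subset K_i$. The maps $\ev_j$ have no common kernel. So the sum $U=\sum_iU_i$ is direct, and $R=\ev_L(U)=\ev_L(U_L)$ has dimension $\kappa$.

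Fix $\theta$. The map $x\mapsto\psi$ has constant rank, so locally its image is a manifold with tangent space $U$ at $\psi$. Let $\Xi=\ker\partial\psi/\partial x_L$. For $\xi\in\Xi$, the vector $(0,\dots,0,\xi)$ is tangent to a curve $x(t)$ along which $\psi$ is constant. Along this curve $U$ is constant and $\ev_L|_U$ has constant rank $\kappa$. The derivative of a family of linear maps of constant rank sends the kernel into the image. Hence $B(U_i,\xi)\subset R$ for $i\neq L$.

Replacing $U_1$ and $U_2$ by subspaces of dimension $\kappa$, we obtain \eqref{eq:second} on a nonempty Euclidean open set of pairs $(\psi,x)$. The conditions \eqref{eq:second} are Zariski closed and Grassmannians are projective. So the set of pairs that admit such subspaces is Zariski closed, and it is therefore the whole space.
\end{proof}

We now take $\psi=(\one_e,\dots,\one_e)$ and put $d_l=r^{l-1}$. Absorbing the factor $r^{L-l}$ into $\delta_l$, the chain rule gives
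\begin{equation}\label{eq:ev}
\partial_\delta\Phi_\psi(x)(g)=\sum_{l=1}^Lx(g)^{d_L-d_l}\sum_{p\in G}x(p)^{d_l}\,\delta_l(p^{-1}g).
\end{equation}
In particular, $\partial_\delta\Phi_\psi(\one_e)=\delta_L$ for $\delta\in T$.

\begin{lemma}\label{lem:special}
Let $\psi=(\one_e,\dots,\one_e)$, let $x_L=\one_e$, and let $x_1,\dots,x_{L-1}$ be general.
\begin{enumerate}
\item If $\delta\in K_L$ and $\delta_L$ is supported on $\{e,h\}$ for some $h\neq e$, then $\delta=0$.
\item If $\delta\in K_1$, $\delta'\in K_2$ and $\delta_{L-1}=\delta'_{L-1}$ has at most two nonzero entries, then $\delta=\delta'=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Dividing \eqref{eq:ev} by $x(g)^{d_L}$ gives
\[
f_x(g)=\sum_l\sum_p\bigl(x(p)/x(g)\bigr)^{d_l}\delta_l(p^{-1}g).
\]
For each of the finitely many possible supports, the assertions say that a linear system has only the zero solution. Rank is lower semicontinuous. We may therefore specialize inputs, rescale equations and pass to limits.

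\emph{Claim.} Let $1\leq k<L$. Suppose that $\delta\in T$ has $\delta_l=0$ for $k<l<L$ and $\delta_L=\gamma\one_e$, where $\gamma=0$ if $k=1$. Let $z$ be general subject to $z(e)=0$. If $f_z(g)=0$ for all $g\neq e$, and $f_y=0$ for $k-1$ general inputs $y$, then $\delta=0$.

For $k=1$, take $z=\one-\one_e$. The equations say that $\delta_1(g)=s$ for all $g\neq e$, where $s=\sum_g\delta_1(g)$. Thus $s=(n-1)s$, and $s=0$ because $n\geq3$. For $k>1$, take one input to be $y=\one_e+\varepsilon(\one-\one_e)$. As $\varepsilon\to0$, we have $f_y(e)\to\gamma$ and $\varepsilon^{d_k}f_y(g)\to\delta_k(g)$ for $g\neq e$. The limiting equations give $\gamma=0$ and $\delta_k=0$, and the claim follows by induction.

For (1), let $x_1(e)=\varepsilon\to0$ with the other entries general. Then $\varepsilon^{d_L}f_{x_1}(e)\to x_1(h^{-1})^{d_L}\delta_L(h)$, so the limiting system forces $\delta_L(h)=0$. Apply the claim with $k=L-1$, $z=x_1$ and the inputs $x_2,\dots,x_{L-1}$.

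For (2), the input $x_L$ gives $\delta_L=\delta_L'=0$. Put $v=\delta_{L-1}$ and let $x_1(e)=x_2(e)=\varepsilon\to0$. The equations at $e$ for these two inputs, multiplied by $\varepsilon^{d_{L-1}}$, tend to
\[
\sum_{h\neq e}x_i(h^{-1})^{d_{L-1}}v(h)=0,\qquad i=1,2 .
\]
These force $v=0$, since $v$ has at most two unknown entries. Apply the claim with $k=L-2$ and the inputs $x_3,\dots,x_{L-1}$, taking $z=x_2$ for $\delta$ and $z=x_1$ for $\delta'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unique} for $L\geq3$]
Suppose that the proposition fails. Take $\psi$ and $x_1,\dots,x_{L-1}$ as in Lemma \ref{lem:special}, and let $x_L=\one_e+\varepsilon(\one-\one_e)$. Lemma \ref{lem:second} provides subspaces for every $\varepsilon$. Along a sequence $\varepsilon\to0$ they converge to subspaces $U_1,U_2,U_L,R,\Xi$. These satisfy $U_i\subset K_i$ and $\ev_L(U_L)\subset R$ at $x_L=\one_e$. By Lemma \ref{lem:special}(1),
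\begin{equation}\label{eq:R}
R=\ev_L(U_L),\qquad R\cap\langle\one_e,\one_h\rangle=0\quad\text{for all }h\neq e .
\end{equation}

\medskip\noindent\textbf{The limit of $B$.}
Put $a=d_L-d_{L-1}$. Let $\delta\in\ker\ev_L$ and $\xi$ stay bounded as $\varepsilon\to0$, and let $g\neq e$. The vanishing of \eqref{eq:ev} gives $\delta_L(g)=O(\varepsilon^a)$. Now differentiate \eqref{eq:ev} in the direction $\xi$. The term $l=L$ contributes $d_L\xi(e)\delta_L(g)+O(\varepsilon^{d_L-1})=O(\varepsilon^a)$. The terms $l<L-1$ also contribute $O(\varepsilon^a)$. Therefore
\[
B(\delta,\xi)(g)=a\varepsilon^{a-1}\bigl(\delta_{L-1}(g)\xi(g)+O(\varepsilon)\bigr).
\]
We divide by $a\varepsilon^{a-1}$ and work modulo $\one_e$. Since $\one_e\notin R$, the inclusions in \eqref{eq:second} pass to the limit. Writing $\pi(\delta)=\delta_{L-1}$, we obtain
\begin{equation}\label{eq:had}
D\odot\Xi\subset R+\C\one_e,\qquad\text{where }D=\pi(U_1)+\pi(U_2)\subset\C^{G\setminus\{e\}}.
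\end{equation}

\medskip\noindent\textbf{The space $D$.}
Let $\Lambda\subset\C^{G\setminus\{e\}}$ be the annihilator of $R+\C\one_e$ under the standard bilinear pairing. It has dimension $n-1-\kappa$. By \eqref{eq:R}, it contains a vector $\lambda$ with $\lambda(h)\neq0$ for all $h\neq e$. By \eqref{eq:had}, $\Lambda\odot D$ lies in $\Xi^\perp$, which has dimension $\kappa$. In particular $\dim D\leq\kappa$. On the other hand, Lemma \ref{lem:special}(2) shows that $\pi$ is injective on $K_1$ and on $K_2$. Hence
\[
D=\pi(U_1)=\pi(U_2),\qquad \dim D=\kappa,\qquad \Xi^\perp=\lambda\odot D .
\]
By Lemma \ref{lem:special}(2) again, every nonzero vector of $D$ has at least three nonzero entries.

\medskip\noindent\textbf{The contradiction.}
The functions $\phi$ on $G\setminus\{e\}$ with $\phi\odot D\subset D$ form a unital algebra under $\odot$. They are thus exactly the functions that are constant on the blocks $S$ of a partition, and $D=\bigoplus_SD_S$ with $D_S\subset\C^S$. This algebra contains $\ell/\lambda$ for every $\ell\in\Lambda$. So the number of blocks is at least $n-1-\kappa$, which is the codimension of $D$.

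No $D_S$ equals $\C^S$, because $D$ contains no coordinate vector. Hence every $D_S$ has codimension exactly one in $\C^S$. Since $\kappa\geq1$, some $D_S$ is nonzero. But a nonzero hyperplane contains a nonzero vector with at most two nonzero entries. This contradiction completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:agree}}\label{app:agree}

\paragraph{Notation.}
Write $\nu=\nu(\theta)$, and let $\alpha t^r$ be the leading term of $\sigma$. A hat denotes the network with activation $\alpha t^r$ and the same layers. Thus $u_l$ has degree at most $r^{l-1}$ in $x$, and $\hat u_l$ is its homogeneous part of that degree. The same relation holds between $\partial_\delta u_l$ and $\partial_\delta\hat u_l$.

Both $\Phi_\theta$ and $\hat\Phi_\theta$ are compositions of the $\theta_l$ with finite maps, so their fibers have dimension at most $\nu$. In particular, the derivative $D\Phi_\theta(x)$ has corank at most $\nu$ for $x\in O$.

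For a variety $W\subset\C^\Omega$, let $W_\infty$ be its cone at infinity, the common zero set of the leading forms of the polynomials vanishing on $W$. It has the same dimension as $W$.

\begin{proof}[Proof of Proposition \ref{prop:agree}]
Assume that $Y_\kappa$ is nonempty, and let $Y\subset Y_\kappa$ be a smooth irreducible locally closed subset of maximal dimension. Some component of $\{(\psi,x):\psi\in Y,\ x\in V_\psi\}$ dominates $Y$ with general fiber of dimension $|\Omega|-\kappa$. A dense open subset $\mathcal I$ of this component is smooth over $Y$. Fix $\psi$ in its image and let $V$ be a component of the fiber of $\mathcal I$ over $\psi$. Put
\[
U=T_\psi Y,\qquad U_l=\{\delta\in U:\delta_j=0\text{ for }j>l\}.
\]
From now on, $u_l$ refers to the network $\psi$. Since $U_0=0$ and $U_L=U$, it suffices to prove
\begin{equation}\label{eq:step}
\dim U_l-\dim U_{l-1}\leq c\,(72\kappa+54\nu+1).
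\end{equation}

\medskip\noindent\textbf{Ranks along $V$.}
For $x\in V$, the map $\Delta=D\Phi_\theta(x)-D\Phi_\psi(x)$ vanishes on $T_xV$, so its rank is at most $\kappa$. Every $\delta\in U$ lifts to a tangent vector $(\delta,\xi)$ of $\mathcal I$, and then $\partial_\delta\Phi_\psi(x)=\Delta(\xi)$. Thus $\delta\mapsto\partial_\delta\Phi_\psi(x)$ has rank at most $\kappa$ on $U$.

Also, $D\Phi_\psi(x)$ has corank at most $\kappa+\nu$. The same bound holds for its square factors $\psi_l$ and $\partial u_L/\partial u_l$. It follows that $\delta\mapsto\partial_\delta u_l(x)$ has rank at most $2\kappa+\nu$ on $U_l$.

Consequently, the variety $\{(\delta,x)\in U_l\times V:\partial_\delta u_l(x)=0\}$ has a component of dimension at least $\dim U_l+|\Omega|-3\kappa-\nu$. Let $Z$ be its image in $U_l$, and let $a$ be the codimension of $Z$. For each $\delta\in Z$, the polynomial map $\partial_\delta u_l$ vanishes on a subvariety $W\subset V$ with
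\[
\dim W\geq|\Omega|-k,\qquad k=3\kappa+\nu-a .
\]

\medskip\noindent\textbf{Cut ranks.}
Choose $\tilde\psi_l$ as in Lemma \ref{lem:blocks}(2). We claim that for $\delta\in Z$ the matrix $M=\delta_l\tilde\psi_l^{-1}$ has cut rank at most $k+\kappa+2\nu$.

For $l=1$ we have $x\delta_1=0$ on $W$, so $\rank M\leq k$. Let $l\geq2$ and $S\subset\Omega$. On $W_\infty$ we have $\hat\Phi_\psi=\hat\Phi_\theta$ and
\begin{equation}\label{eq:top}
0=\partial_\delta\hat u_l=z\delta_l+\alpha r\,\bigl(\hat u_{l-1}^{\,r-1}\odot\partial_\delta\hat u_{l-1}\bigr)\psi_l,\qquad z=\alpha\hat u_{l-1}^{\,r}.
\end{equation}
Let $C\subset W_\infty$ be the locus where $\hat u_{l-1}$ vanishes outside $S$. It is cut out of a cone by $|\Omega|-|S|$ homogeneous equations, so $\dim C\geq|S|-k$.

On $C$ the vector $z$ determines $\hat\Phi_\psi(x)=\hat\Phi_\theta(x)$. Hence the fibers of $x\mapsto z$ on $C$ have dimension at most $\nu$. Since $r\geq2$, both $z$ and the bracket in \eqref{eq:top} are supported on $S$ there. So the linear space
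\[
\{z\in\C^S:z\delta_l\in\C^S\psi_l\}
\]
contains the image of $C$, and has codimension at most $k+\nu$ in $\C^S$. For $z$ in this space, $zM$ lies in the sum of $\C^S$ and the row space of $I-\psi_l\tilde\psi_l^{-1}$. That row space has dimension at most $\kappa+\nu$. Therefore $\rank M[S,\Omega\setminus S]\leq(k+\nu)+(\kappa+\nu)$, as claimed.

\medskip\noindent\textbf{Counting dimensions.}
The linear map $\delta\mapsto M$ on $U_l$ has kernel $U_{l-1}$. By the claim and Lemma \ref{lem:cut},
\[
\dim U_l-a=\dim Z\leq\dim U_{l-1}+c\bigl(18(4\kappa+3\nu-a)+1\bigr).
\]
This implies \eqref{eq:step}.
\end{proof}

\section{Proof of Proposition \ref{prop:analytic}}\label{app:analytic}

\noindent\textbf{Choice of parameters.}
For $w_1,\dots,w_{L-1}>0$, define $h_1(t)=t$ and $h_{l+1}=\sigma(w_lh_l)$. These functions vanish at $0$, and
\[
\frac{h_{l+1}}{h_{l+1}'}=\frac{(\sigma/\sigma')(w_lh_l)}{w_lh_l'} .
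\]
We choose the $w_l$ successively so that $h_1,\dots,h_L$ are linearly independent. If $\sigma$ is a polynomial, this holds because their degrees differ. Otherwise Lemma \ref{lem:dilate} shows that only finitely many values must be avoided at each step. If $\sigma/\sigma'$ is not a polynomial, the same lemma lets us make the functions $h_l/h_l'$ independent as well.

Fix an interval $(0,t_0)$ on which no $h_l'$ vanishes. For almost all $v_1,\dots,v_L$ in it, the matrix $H=(h_l(v_i))$ is invertible. The matrix $H^\circ=(h_l(v_i)/h_l'(v_i))$ has rank at least one, and it is invertible if $\sigma/\sigma'$ is not a polynomial.

Take $\theta_l=w_lI$ with $w_L=1$, and perturb $\theta_l$ in the direction $w_l\delta_l$. For an input with entries in $(0,t_0)$, the derivative of the output at $p$, divided by $h_L'(x(p))$, is
\begin{equation}\label{eq:an}
\sum_l\frac1{h_l'(x(p))}\sum_{o\in\Omega}h_l(x(o))\,\delta_l(o,p).
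\end{equation}

\medskip\noindent\textbf{Choice of inputs.}
Let $o_1,\dots,o_c$ represent the orbits. We use the $Lc$ inputs that equal $v_i$ at $o_j$ and $\varepsilon$ elsewhere. Change coordinates by $\delta_l=D_l+h_l'(\varepsilon)\eta_l$, where $D_l\in A$ is diagonal and $\eta_l\in A$ has zero diagonal. As $\varepsilon\to0$, both $h_l(\varepsilon)$ and $h_l(\varepsilon)/h_l'(\varepsilon)$ tend to zero. So \eqref{eq:an} tends to
\[
\sum_lH_{il}\,\eta_l(o_j,p)\quad\text{if }p\neq o_j,\qquad\qquad\sum_lH^\circ_{il}\,D_l(o_j)\quad\text{if }p=o_j .
\]
An element of $A$ is determined by its rows $o_1,\dots,o_c$. The limiting system therefore has a kernel of dimension $c(L-\rank H^\circ)$. Both statements follow by lower semicontinuity of rank. \qed

\section{Proof of Proposition \ref{prop:compact}}\label{app:compact}

Subtracting $\sigma(0)$ from $\sigma$ amounts to an invertible change of the parameters that shifts the biases. So we assume $\sigma(0)=0$.

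\medskip\noindent\textbf{Choice of parameters.}
Set all $f_j$ and all biases to zero, so that the network acts pointwise on values $v\in\R^{c_0}$. Put $b_{0,i}=v_i$ and $s_0=v_1$. Choose the scalar weights so that the hidden channels compute
\[
b_{l,i}=\sigma(w_{l,i}s_{l-1}),\qquad s_l=\sum_ib_{l,i}\qquad(1\leq l<L),
\]
and every output channel equals $s_{L-1}$. By Lemma \ref{lem:dilate}, we can choose the $w_{l,i}>0$ successively so that all $b_{l,i}$ with $0\leq l<L$ are linearly independent. They vanish at $v=0$, and each $s_l$ is nonconstant.

Let $a_{l,i}(v)\in\R^{c_L}$ be the derivative of the output with respect to the pre-activation of channel $i$ in layer $l$. For $l=L$ these are the standard basis vectors. For $l<L$ they are the functions $\sigma'(w_{l,i}s_{l-1})$ times a common nonzero analytic factor. By Lemma \ref{lem:dilate}, the $a_{l,i}$ are linearly independent for each fixed $l$.

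For the filter $j$ from channel $i$ of layer $l-1$ to channel $i'$ of layer $l$, write $a_j=a_{l,i'}$ and $b_j=b_{l-1,i}$. The $k$ functions
\[
\phi_j(u,v)=a_j(u)\bigl(b_j(v)-b_j(u)\bigr)
\]
are linearly independent, as one sees by varying first $v$ and then $u$. Hence there are $k$ pairs $(u,v)$ on which they remain independent.

\medskip\noindent\textbf{Choice of inputs.}
Let $F_j^0\subset F_j$ consist of the functions with mean zero. A continuous function with mean zero that vanishes outside $e$ is zero. So there is a finite set $\Gamma\subset G\setminus\{e\}$ such that restriction to $\Gamma$ is injective on each $F_j^0$. Let $\chi$ be the indicator of a small open neighborhood of $e$ disjoint from $\Gamma$. As the neighborhood shrinks, $(\chi*f)/\int\chi$ tends to $f$ uniformly. We may therefore assume that $f\mapsto(\chi*f)|_\Gamma$ is also injective on each $F_j^0$.

Perturbing the filters by $f_j\in F_j^0$ changes the output at $g$, to first order, by
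\[
\sum_ja_j(x(g))\,\bigl((b_j\circ x)*f_j\bigr)(g).
\]
For $x=u+(v-u)\chi$ and $g\in\Gamma$, this equals $\sum_j\phi_j(u,v)\,(\chi*f_j)(g)$. If it vanishes for all $k$ pairs and all $g\in\Gamma$, then every $f_j$ is zero.

Finally, approximate these $k$ inputs in measure by uniformly bounded continuous inputs with the same values on $\Gamma$. The finitely many coefficients of the linear system converge, so it remains injective. Thus $\rho_k\geq\sum_j\dim F_j^0\geq\sum_j(\dim F_j-1)$. \qed

\end{document}
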